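# Decimating Weakly Mixing Signals in Gaussian Noise: The Exact Price of Anti-Aliasing and the Least Information Loss to Within One Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the information that a linear filter followed by an $M$-fold downsampler retains about a signal in independent stationary Gaussian noise. The signal may be any stationary, weakly mixing process whose spectral density is bounded relative to that of the noise. The supremum of the information rate over aliasing-free filters is shown to be at least $1-(1-1/M)^M$ times the supremum over all filters, and this constant is exact for every $M$. We also determine the unrestricted supremum, and hence the least information loss, to within $2/3$ nat per output sample for every $M$ and every signal-to-noise ratio. The formula is a max-min of information rates of channels without downsampling. Finally, for finitely many such signals in the same noise, one FIR filter comes within $1+\frac12\log_2M$ bits of the optimum for each.

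## I. Introduction

A decimator passes a signal through a linear filter and then keeps every $M$-th sample. Customarily the filter is *aliasing-free*: of the $M$ frequencies that the downsampler folds onto one another, it passes at most one. Second-order theory supports this custom. Suitable aliasing-free filters minimize the error of linear reconstruction [2], [3]. In Gaussian models they also maximize capacity [4] and optimize the distortion-rate function [5]. Geiger and Kubin [1] showed that they minimize the information lost about a Gaussian signal.

For a non-Gaussian signal in Gaussian noise, [1] bounds the loss by its Gaussian counterpart and leaves the optimum open. It also suggests that information may reside in the sum of the alias terms, so that anti-aliasing could be harmful. Two questions arise. How much can the suppression of aliasing cost? And how much information does the best filter retain?

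Compressed sensing treats non-Gaussian signals under other measurement models. Information dimension governs recovery from unstructured matrices when the noise is small or absent [6]–[9]. At finite noise, the information rate is known for i.i.d. signals and i.i.d. Gaussian matrices, under conditions on the prior [10], [11]. Guarantees for subsampled random convolutions, such as [12], concern sparse vectors and hold up to logarithmic factors. None of these results determines the optimum for a decimator, which uses the same coefficients for every output sample.

We prove three results. Each assumes weakly mixing signals, independent additive Gaussian noise, and a bounded ratio of their power spectral densities (PSDs).

1. Aliasing-free filters approach at least the fraction $1-(1-1/M)^M$ of the optimal information rate (Section III). The constant cannot be improved, even if the competitor is plain downsampling without a filter (Section V).
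2. A cut-set formula gives the optimal rate to within $2/3$ nat, which is less than one bit. The gap does not depend on the signal, the noise or $M$ (Section IV).
3. One filter serves any finite family of signals in a common noise with an excess loss below $1+\frac12\log_2M$ bits (Section IV). The closest earlier result is the minimax analysis of Gaussian multiband channels in [13].

The proofs share one tool. When a weak, rapid ripple is added to a frequency response, the information rate gains at least what a Gaussian calculation with the spectrum of the *estimation error* predicts (Lemma 5). This adds a second-order term to the decision-feedback bound of Shamai, Ozarow and Wyner [14].

Several other ideas are borrowed. Trading a side channel for measurements comes from adaptive interpolation [11]. The relaxation in Appendix A is modeled on replica potentials for row-orthogonal matrices, cf. [15], although no replica argument is used. We optimize it by the measured continuous greedy method of Feldman, Naor and Schwartz [17], from which the form of our constant stems, and round it in the spirit of [16]. The cut-set formula is an analogue of Lovász's rank formula for generic points on flats [18].

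## II. Preliminaries and Notation

Processes are real, have zero mean, and are written in boldface. We put $Z_1^n=(Z_1,\dots,Z_n)$ and $Z_{<0}=(Z_{-1},Z_{-2},\dots)$. Entropy is $\mathsf H$, and information is measured in nats.

We write $z=e^{j\theta}$, and $\int f$ is the *mean* of $f$ over $\theta\in[-\pi,\pi]$. A filter is a measurable scalar or matrix function with $G(-\theta)=\overline{G(\theta)}$. Real functions of frequency and frequency sets are accordingly even. The norm $\|\cdot\|$ and weak convergence $\rightharpoonup$ are those of $L^2$.

The decimator has input $\mathbf X=\mathbf S+\mathbf N$ and output $Y_n=(H\mathbf X)_{nM}$. Here $M\ge2$, and $H$ is any filter with finite output variance.

**Assumption 1.** $\mathbf S$ and $\mathbf N$ are independent and stationary, with PSDs $S_S$ and $S_N$. The noise $\mathbf N$ is Gaussian, $S_N>0$ a.e., and $S_S\le PS_N$ for some finite $P$. The signal $\mathbf S$ is weakly mixing, i.e., two independent copies of it are jointly ergodic.

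Every mixing process is weakly mixing. This includes every time-invariant function of an i.i.d. sequence. The signal need not have a probability density.

**Definition 1 (Retained Information Rate).** With $q$ ranging over finite quantizers,
$$\bar I(H):=\sup_q\lim_{n\to\infty}\tfrac1nI\big(q(S_1),\dots,q(S_{nM});Y_1^n\big).$$
Its supremum over all filters is $I_{\rm opt}$. Its supremum over aliasing-free filters is $I_{\rm af}$.

Under the regularity assumptions of [1], this is the rate used there [19, Ch. 8]. The relevant information loss rate is the rate at the input minus $\bar I(H)$. Minimizing the loss therefore means maximizing $\bar I(H)$.

For a stationary vector process $\mathbf U$ of finite variance, let
$$\mathcal I(\mathbf U):=\lim_{n\to\infty}\tfrac1nI(U_1^n;U_1^n+W_1^n),$$
where $\mathbf W$ always denotes independent standard white Gaussian noise of the appropriate dimension. Several arguments of $\mathcal I$ are stacked into one vector.

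Whiten the noise, split the input into the bands $(k-1)\pi/M<|\vartheta|<k\pi/M$ with gain $\sqrt M$, and downsample each band. This invertible operation turns $\mathbf X$ into an $M$-variate process $\mathbf V+\mathbf W$. Let $\vartheta_k(\theta)$ be the frequency in band $k$ that is folded onto $\theta$. Then $\mathbf Y=h(\mathbf V+\mathbf W)$ for the row filter with entries $h_k=H(\vartheta_k)\sqrt{S_N(\vartheta_k)/M}$.

**Lemma 1.** *Let $u=h/|h|$, with $u=0$ where $h=0$. Then $\bar I(H)=\mathcal I(u\mathbf V)$. There are causal FIR filters $H_n$, depending only on $H$ and $S_N$, with $\liminf\bar I(H_n)\ge\bar I(H)$.*

**Lemma 2.** *Let $\mathbf U,\mathbf U',\mathbf U''$ be jointly stationary and have PSDs, and let $\mathbf U$ have $r$ components. The error $\mathbf U-\mathbb E[\mathbf U|\mathbf U+\mathbf W]$ has a PSD $E\preceq\mathrm{Id}$, and:*

- *(a) $\mathcal I(G\mathbf U)$ is a nondecreasing function of $G^*G$.*
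- *(b) $\mathcal I(\mathbf U,\mathbf U')\le\mathcal I(\mathbf U)+\frac12\int\ln\det(\mathrm{Id}+\Sigma)$, where $\Sigma$ is the PSD of $\mathbf U'-\mathbb E[\mathbf U'|\mathbf U+\mathbf W]$.*
- *(c) $\mathcal I(e^{a/2}\mathbf U)\le\mathcal I(\mathbf U)+\frac r2\int a$ for scalar $a\ge0$.*
- *(d) For fixed $r$, $\mathcal I$ is uniformly continuous in mean square.*
- *(e) $\mathcal I(\mathbf U,\mathbf U',\mathbf U'')+\mathcal I(\mathbf U)\le\mathcal I(\mathbf U,\mathbf U')+\mathcal I(\mathbf U,\mathbf U'')$.*
- *(f) $\mathcal I(\mathbf U)-\mathcal I(\sqrt s\,\mathbf U)\ge\frac{1-s}2\int\operatorname{tr}E$ for constants $s\in[0,1]$.*
- *(g) $\mathcal I(\sqrt{s_1}\mathbf U_1,\dots,\sqrt{s_r}\mathbf U_r)$ is concave in the constants $(s_1,\dots,s_r)$.*

*Proof of Lemmas 1 and 2:* See Appendix C-1.

Thus $I_{\rm opt}$ is the supremum of $\mathcal I(u\mathbf V)$ over rows with $|u(\theta)|=1$, and FIR filters approach it. For $I_{\rm af}$, each $u(\theta)$ is restricted to be a coordinate vector.

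*Random rounding* to $\epsilon\mathbb Z$ moves each sample independently to a neighboring lattice point, preserving its conditional mean. The error is white, is uncorrelated with the input, and has variance at most $\epsilon^2/4$. Weak mixing is preserved. By Lemma 2(d), it suffices to prove our lower bounds when the whitened signal is lattice-valued.

We assume this for the rest of the section. Let $\mathbf Z$ be the $M$-fold blocking of that signal, so that $\mathsf H(Z_0)<\infty$. Each $\mathbf U$ below is obtained from $\mathbf Z$ by a square-integrable filter. Put
$$\mathcal T:=\bigcap_n\sigma(Z_{<-n},\mathbf U+\mathbf W),$$
and let $E^+$ be the PSD of $\mathbf U-\mathbb E[\mathbf U|\mathcal T]$. By orthogonality, $E^+\preceq E$.

**Lemma 3 (Decision Feedback).** *If the filters $B_K$ are causal and uniformly bounded, and $B_K\rightharpoonup\mathrm{Id}$, then $\liminf\mathcal I(B_K\mathbf U)\ge\mathcal I(\mathbf U)$.*

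We apply this to minimum-phase filters. Let $\alpha=\sum_n\alpha[n]z^{-n}$ run through a uniformly bounded, weakly null sequence of real diagonal filters, and set
$$\Omega:=\exp(\alpha^+),\qquad\alpha^+:=\tfrac12\alpha[0]+\sum_{n\ge1}\alpha[n]z^{-n}.\tag{1}$$
Then $\Omega^*\Omega=e^\alpha$, and both $\Omega$ and $\Omega^{-1}$ satisfy the hypotheses of Lemma 3. Since $\operatorname{Re}\alpha^+$ is bounded and $\|\alpha^+\|\le\|\alpha\|$,
$$\|\Omega^{-1}-\mathrm{Id}\|=O(\|\alpha\|),\qquad\int|\Omega^{-1}-\mathrm{Id}+\alpha^+|=O(\|\alpha\|^2).\tag{2}$$

**Lemma 4 (Minimizing Gains).** *Let $F(a)=2\mathcal I(e^{a/2}\mathbf U)+\int c(\theta,a)$, where $a$ ranges over the real diagonal filters, or over the real scalar filters, with entries in a compact interval $\mathbb A$. On a neighborhood of this range, let $c$ and its first three derivatives in $a$ be uniformly bounded, and let its Hessian be uniformly positive definite.*

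- *(a) There is $\kappa>0$ such that $a_K\rightharpoonup a$ implies $F(a_K)\ge F(a)+\kappa\|a_K-a\|^2-o(1)$. Hence every minimizing sequence has a subsequence that converges in norm to a minimizer.*
- *(b) Suppose a minimizer $a$ remains one when $\mathbb A$ is slightly enlarged at both ends. Then the error spectra of $e^{a/2}\mathbf U$ satisfy $E^+=E$. Moreover, $E_{kk}=-\partial c/\partial a_k$ in the diagonal case and $\operatorname{tr}E=-\partial c/\partial a$ in the scalar case.*

*Proof of Lemmas 3 and 4:* See Appendix C-2.

Let $T$ be the shift of the weakly mixing process $(\mathbf Z,\mathbf W)$. By Furstenberg's theorem [20, Ch. 4], there is a set $\mathbb K\subset\mathbb N$ of density one along which
$$\mathbb E\prod_{k=0}^Mf_k\circ T^{kK}\to\prod_{k=0}^M\mathbb Ef_k\quad\text{for all bounded }f_k.\tag{3}$$
In a *double limit*, first $K\to\infty$ along a subsequence of $\mathbb K$, which may depend on $\beta$, and then $\beta\downarrow0$ along a sequence.

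**Lemma 5 (Gain from a Ripple).** *Let $\mathbf U_\beta\to\mathbf U$ in mean square. Let $B=B_{\beta,K}$ and $B^{-1}$ be causal and uniformly bounded, and let both tend weakly to $\mathrm{Id}$ as $K\to\infty$. Suppose that $\limsup_K\|B^{-1}-\mathrm{Id}\|=O(\beta)$, and that $z^{kK}(B^{-1}-\mathrm{Id})/\beta$ has the weak double limit $C_k$ for $k=1,\dots,M$. Then, with the error spectra of $\mathbf U$,*
$$\liminf_\beta\liminf_K\frac{2\mathcal I(B\mathbf U_\beta)-2\mathcal I(\mathbf U_\beta)}{\beta^2}\ge\sum_{k=1}^M\int\operatorname{tr}\big((\mathrm{Id}-E)C_kE^+C_k^*\big).$$

*Proof:* See Appendix C-3.

Since our suprema need not be attained, we also use the Borwein–Preiss principle [21]. Let $f$ be continuous and bounded above on a nonempty closed subset of a Hilbert space, and let $\delta>0$. Then there are points $x,\bar x$ with $\|x-\bar x\|\le1$ and $f(x)\ge\sup f-\delta$ such that $x$ maximizes $f-\delta\|\cdot-\bar x\|^2$ on that subset.

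## III. Relevant Information Loss: Aliasing-Free Filters

For Gaussian signals, $I_{\rm af}=I_{\rm opt}$ [1]. In general the two rates differ, and their worst ratio can be found exactly.

**Theorem 1.** *Under Assumption 1,*
$$I_{\rm af}\ge\Big(1-\big(1-\tfrac1M\big)^M\Big)I_{\rm opt}.$$
*For no $M$ can the constant be increased, even if the noise is white and $I_{\rm opt}$ is replaced by the rate of the filter $H\equiv1$.*

*Proof:* See Appendix A for the inequality and Example 1 for its sharpness.

Suppressing aliasing thus costs at most a quarter of the attainable information for $M=2$, and less than the fraction $1/e$ for every $M$. The bound has no additive term, so it is meaningful at every signal-to-noise ratio. By Lemma 2(d), ideal filters with finitely many pass-band intervals approach $I_{\rm af}$.

The guarantee does not extend to the energy compaction filter, which passes the alias with the largest signal-to-noise ratio. In Example 1, that filter retains only the fraction $1/M$.

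## IV. Relevant Information Loss: Arbitrary Filters

An *alias profile* is a diagonal filter $p=\operatorname{diag}(p_1,\dots,p_M)$ with $p_k\ge0$ and $\sum_kp_k=1$. A unit row $u$ has the profile $p_k=|u_k|^2$, which gives the share of each alias in the output noise.

**Definition 2 (Cut-Set Rate).** With $\gamma$ ranging over scalar filters that are bounded away from zero and satisfy $0<\gamma\le1$,
$$\Phi(p):=\inf_\gamma\Big\{\mathcal I\big(\sqrt{\gamma p}\,\mathbf V\big)+\frac12\int\ln\frac1\gamma\Big\}.$$

The first term is the rate, per $M$ samples, of a filtered version of $\mathbf S$ in white noise, with no downsampler. It describes the signal down to a resolution set by $\gamma$. The second term bounds what one sample per block can add below that resolution.

**Theorem 2.** *Under Assumption 1,*
$$\sup_p\Phi(p)-\tfrac23\le I_{\rm opt}\le\sup_p\Phi(p).$$
*More generally, let finitely many signals satisfy Assumption 1 with the same noise, and let $\Phi^i$ be their cut-set rates. For every profile $p$ and every $\varepsilon>0$, there is one causal FIR filter that retains at least $\Phi^i(p)-\frac23-\varepsilon$ about signal $i$, for all $i$.*

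*Proof:* See Appendix B.

The infimum of the relevant information loss rate therefore exceeds $\mathcal I(\mathbf V)-\sup_p\Phi(p)$ by an amount between $0$ and $2/3$ nat. The second statement limits what can be gained by knowing the signal model.

**Corollary 1.** *Let finitely many signals satisfy Assumption 1 with the same noise, and let $\varepsilon>0$. There is one causal FIR filter whose rate is within $\frac12\ln M+\frac23+\varepsilon$ of $I_{\rm opt}$ for each of them.*

*Proof:* For a unit row $u$, Lemma 2(c) and (a) give $\mathcal I(u\mathbf V)\le\mathcal I(\sqrt{\gamma/M}\,\mathbf V)+\frac12\int\ln(M/\gamma)$. Hence $\Phi(\mathrm{Id}/M)\ge I_{\rm opt}-\frac12\ln M$. Apply Theorem 2 with this profile. ∎

The bound does not depend on the number of signals.

## V. Examples

**Example 1 (Information in the sum of the aliases).** Let the noise be white with unit variance. Put $s_0=0$ and $s_k=(1-1/M)^{M-k}$ for $k=1,\dots,M$. We let a parameter $L$ tend to infinity with $M$ fixed.

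Independently for each $k$, take a Gaussian process with PSD $L^{2s_k}$ on band $k$ and zero elsewhere. Round it randomly to $L^{s_{k-1}}\mathbb Z$, and keep the part of the result that lies in band $k$. The sum $\mathbf S$ of these $M$ parts satisfies Assumption 1. Its subbands $\mathbf V_k$ are independent. Each is a white Gaussian process $\mathbf G_k$ of variance $L^{2s_k}$ plus an uncorrelated white error of variance at most $L^{2s_{k-1}}$.

Add uniform noise over a lattice cell to the $k$-th rounded process and apply the Gaussian maximum-entropy bound. This shows that its entropy per $M$ samples is at most $(s_k-s_{k-1})\ln L+O(1)$.

Suppose an aliasing-free filter assigns the fraction $x_k$ of the frequencies to band $k$. By the entropy bound and Lemma 2(b), its rate is at most
$$\sum_k\min\{s_k-s_{k-1},\,x_ks_k\}\ln L+O(1).$$
For $k\ge2$ we have $s_k-s_{k-1}=s_k/M$. For every $k$, the minimum is therefore at most $(s_k-s_1)/M+s_1x_k$. Since $\sum_kx_k\le1$,
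$$I_{\rm af}\le\frac1M\sum_ks_k\ln L+O(1)=\Big(1-\big(1-\tfrac1M\big)^M\Big)\ln L+O(1).$$

Without a filter, the output is $M^{-1/2}\sum_k\mathbf V_k+\mathbf W$. Given $\mathbf V_{k+1},\dots,\mathbf V_M$, it yields an estimate of $\mathbf G_k$ with mean-squared error $O(L^{2s_{k-1}})$. By data processing and the Gaussian rate-distortion function, it then carries at least $(s_k-s_{k-1})\ln L-O(1)$ nats about $\mathbf V_k$. The chain rule gives $\bar I(1)\ge\ln L-O(1)$, which proves that Theorem 1 is sharp.

The input carries $\ln L+O(1)$ nats, so plain downsampling loses a bounded amount, while the loss of every aliasing-free filter diverges. The energy compaction filter passes band $M$ and retains $\frac1M\ln L+O(1)$.

**Example 2 (The constants in Section IV).** For a white Gaussian signal of variance $P\ge2$ in unit white noise, $I_{\rm opt}=\frac12\ln(1+P)$. Pointwise minimization gives
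$$\Phi(\mathrm{Id}/M)=\tfrac12\ln P+\tfrac{M-1}2\ln\tfrac M{M-1}.$$
Letting $P,M\to\infty$ shows that $2/3$ cannot be replaced by a number below $1/2$.

Next, take $M$ Gaussian signals, the $k$-th with PSD $P$ on band $k$ only. By Jensen's inequality, any filter retains at most $\frac12\ln(1+P/M)$ on average over them. Each has the optimum $\frac12\ln(1+P)$. The term $\frac12\ln M$ in Corollary 1 is thus necessary.

## VI. Discussion and Outlook

Under Assumption 1, the suggestion in [1] that anti-aliasing can be harmful is correct, and Theorem 1 gives the exact extent of the harm. Theorem 2 shows that, up to less than one bit, the optimal rate can be computed from channels that contain no downsampler.

The results have limitations. The proofs give no bound on the filter order or on the number of pass-bands. The cut-set rate is built from information rates and is not in general a single-letter expression. The best constant in Theorem 2 is only located between $1/2$ and $2/3$.

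Some ergodicity assumption is necessary. Suppose one of the $M$ single-band signals of Example 2 is drawn uniformly at random, once and for all. Then $I_{\rm af}/I_{\rm opt}\to1/M$ as $P\to\infty$, below the constant of Theorem 1. We do not know whether ergodicity of the blocked signal can replace weak mixing. Filterbanks and non-Gaussian noise also remain open.

## Appendix A: Proof of Theorem 1

We relax the choice of one alias to a probability vector, optimize the relaxation, and round it without loss. The whitened signal is taken to be lattice-valued.

*Step 1: The relaxation.* Fix $0<\eta<1/M$. Let $\mathcal P$ be the set of diagonal filters $p$ with $p_k\ge\eta$ and $\sum_kp_k\le1$. With $\gamma=e^a$, let
$$c(p,a):=p\ln\frac p\gamma+(1-p)\ln\frac{1-p}{1-\gamma}\ge0.$$
Its partial derivatives are
$$c_a=-\frac{p-\gamma}{1-\gamma},\qquad c_p=\ln\frac{p(1-\gamma)}{\gamma(1-p)},$$
$$c_{aa}=\frac{(1-p)\gamma}{(1-\gamma)^2},\qquad c_{pa}=-\frac1{1-\gamma},\qquad c_{pp}=\frac1{p(1-p)}.$$
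Define
$$F(p,a):=2\mathcal I(e^{a/2}\mathbf V)+\sum_k\int c(p_k,a_k),\qquad\Gamma(p):=\min_aF(p,a),$$
where $a$ is diagonal with entries in $\mathbb A=[-\Lambda,\ln(1-\eta)]$, and $(P+1)e^{-\Lambda}\le\eta$.

Enlarging $\mathbb A$ does not change the minimum. Truncating $a_k$ from above at $\ln(1-\eta)$ does not increase either term. Truncating from below at $-\Lambda$ raises the first term by at most $Pe^{-\Lambda}\int(-\Lambda-a_k)_+$, by Lemma 2(b). It lowers the second by at least $(\eta-e^{-\Lambda})\int(-\Lambda-a_k)_+$. Thus Lemma 4 applies in full.

The estimation error of $e^{a/2}\mathbf V$ is the subband decomposition of a stationary scalar process, so its components are uncorrelated at all lags. At every minimizer, therefore,
$$E^+=E=\operatorname{diag}(x_k),\qquad x_k=\frac{p_k-\gamma_k}{1-\gamma_k}.\tag{4}$$

Lemma 2(a) and (e) give $F(p,a\vee a')+F(p,a\wedge a')\le F(p,a)+F(p,a')$. The minimizers are hence closed under pointwise maxima. They form a compact set, so the one maximizing $\sum_k\int a_k$ dominates all others. Finally, $\Gamma$ is Lipschitz in $L^1$, because $c_p$ is bounded.

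*Step 2: Greedy ascent.* Fix $p$, and let $\gamma=e^a$ be the greatest minimizer. For a unit row $u$, put
$$\lambda=\sqrt{u(\mathrm{Id}-\gamma)u^*},\qquad u'=u(\mathrm{Id}-\gamma)/\lambda.$$
Then $u=(u\sqrt\gamma)\sqrt\gamma+\lambda u'$, and the row $(u\sqrt\gamma,\lambda)$ has unit length. Hence $\mathcal I(u\mathbf V)\le\mathcal I(\sqrt\gamma\,\mathbf V,u'\mathbf V)$.

By (4), the error in estimating $u'\mathbf V$ from $\sqrt\gamma\,\mathbf V+\mathbf W$ has PSD
$$\sum_k\frac{|u_k|^2(1-\gamma_k)}{\lambda^2}\Big(\frac{p_k}{\gamma_k}-1\Big)\le\max_k\frac{p_k}{\gamma_k}-1.$$
Let $l=l(\theta)$ be the first maximizing index. Lemma 2(b) and the identity $\ln(p/\gamma)=c+(1-p)c_p$ give
$$2I_{\rm opt}\le2\mathcal I(\sqrt\gamma\,\mathbf V)+\int\ln\frac{p_l}{\gamma_l}\le\Gamma(p)+\int(1-p_l)\,c_p(p_l,a_l).\tag{5}$$

Put $t_0=-\ln(1-\eta)$ and $\tau^*=-M\ln(1-1/M)$. Consider $p_k=1-e^{-t_k}$, where $t_k\ge t_0$ and $\sum_kt_k$ equals a constant $\tau\le\tau^*$. Jensen's inequality gives $p\in\mathcal P$.

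If $\tau<\tau^*$, increase $t_{l(\theta)}(\theta)$ by a small $s>0$. Call the result $p^s$, and let $a^s$ be a minimizer for it. Since $c$ is convex in $p$,
$$\Gamma(p^s)\ge\Gamma(p)+(1-e^{-s})\int(1-p_l)\,c_p(p_l,a_l^s).$$
As $s\to0$, the $a^s$ form a minimizing sequence for $F(p,\cdot)$. Its limit points lie below $a$, and $c_p$ decreases in its second argument. By (5),
$$\liminf_{s\downarrow0}\frac{\Gamma(p^s)-\Gamma(p)}s\ge2I_{\rm opt}-\Gamma(p).\tag{6}$$

Fix $\Theta<2I_{\rm opt}$, and call $t$ *good* if $\Gamma(p)\ge(1-e^{Mt_0-\tau})\Theta$. The choice $t_k\equiv t_0$ is good. In a chain for the pointwise order, the $L^1$ distance between two members is the difference of their values of $\tau$. By continuity, every chain of good elements has a good upper bound, so there is a maximal good element.

It must have $\tau=\tau^*$. Otherwise it could be extended, by continuity if its inequality is strict and by (6) if it is an equality. Consequently,
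$$\sup_{\mathcal P}\Gamma\ge\Big(1-\frac{(1-1/M)^M}{(1-\eta)^M}\Big)2I_{\rm opt}.\tag{7}$$

*Step 3: Rounding.* Apply the Borwein–Preiss principle to $\Gamma+2\delta\|\cdot\|^2$ on $\mathcal P$. It gives a $p$ with $\Gamma(p)\ge\sup\Gamma-3\delta$ that maximizes $\Gamma+2\delta\|\cdot\|^2-\delta\|\cdot-\bar p\|^2$. We claim that, at almost every frequency, at most one entry of $p$ exceeds $\eta$.

Otherwise there is a bounded real diagonal $v\ne0$ of trace zero such that $p+\Delta\in\mathcal P$ for all small $\beta$, where $\Delta=2\beta v\cos K\theta$. Maximality and the Riemann–Lebesgue lemma give
$$\limsup_K\Gamma(p+\Delta)\le\Gamma(p)-2\delta\beta^2\|v\|^2.\tag{8}$$

Let $a_{\beta,K}$ be a minimizer for $p+\Delta$. Passing to subsequences, write $a_{\beta,K}=a_\beta+\alpha$ with $\alpha\rightharpoonup0$ as $K\to\infty$. Taylor expansion, with derivatives taken at $(p_k,a_{\beta,k})$, yields
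$$\Gamma(p+\Delta)=F(p,a_\beta+\alpha)+\sum_k\int\big(c_{pa}\Delta_k\alpha_k+\tfrac12c_{pp}\Delta_k^2\big)+O(\beta\|\alpha\|^2+\beta^3)+o_K(1).\tag{9}$$
Together with (8) and Lemma 4(a), this shows that $\limsup_K\|\alpha\|=O(\beta)$ and that $a_\beta$ is a minimizing sequence for $F(p,\cdot)$. We may assume that $a_\beta$ converges in norm to a minimizer, and that $z^K\alpha/\beta$ has a weak double limit $\zeta$.

We now bound both parts of $F(p,a_\beta+\alpha)-F(p,a_\beta)$. For the information, apply Lemma 5, along further subsequences, with $\mathbf U_\beta=e^{a_\beta/2}\mathbf V$ and $B=\Omega$ from (1). By (2), and because $z^K(\alpha-\alpha^+)\rightharpoonup0$, we have $C_1=-\zeta$. In view of (4), the information contributes at least
$$\beta^2\sum_k\int x_k(1-x_k)|\zeta_k|^2-o(\beta^2).$$

For the cost, take a bounded diagonal filter $\xi$ and put $\tilde\alpha=2\beta\operatorname{Re}(\xi z^{-K})$. The convex function $c(p,\cdot)$ lies above its tangent at $a_\beta+\tilde\alpha$. Entrywise, this gives
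$$c(p,a_\beta+\alpha)-c(p,a_\beta)\ge c_a\alpha+c_{aa}\big(\tilde\alpha\alpha-\tfrac12\tilde\alpha^2\big)-O(\beta^2|\alpha|+\beta^3).$$
Integrate, divide by $\beta^2$, take the double limit, and let $\xi\to\zeta$. The cost thus contributes at least $\beta^2\sum_k\int c_{aa}|\zeta_k|^2-o(\beta^2)$.

Now $x(1-x)+c_{aa}=p(1-p)/(1-\gamma)^2$ and $F(p,a_\beta)\ge\Gamma(p)$. By (9), the lower double limit of $(\Gamma(p+\Delta)-\Gamma(p))/\beta^2$ is at least
$$\sum_k\int\left(\frac{p_k(1-p_k)}{(1-\gamma_k)^2}|\zeta_k|^2-\frac{2v_k\operatorname{Re}\zeta_k}{1-\gamma_k}+\frac{v_k^2}{p_k(1-p_k)}\right).$$
Each integrand is a perfect square. This contradicts (8) and proves the claim.

Let $u(\theta)$ select a largest entry of $p(\theta)$. Then $p\preceq u^*u+\eta\,\mathrm{Id}$, so
$$\Gamma(p)\le F(p,\ln p)=2\mathcal I(\sqrt p\,\mathbf V)\le2I_{\rm af}+\eta MP.$$
Combine this with (7), and let $\delta\to0$ and then $\eta\to0$. ∎

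## Appendix B: Proof of Theorem 2

*Step 1: The upper bound.* Let $u$ be a unit row with profile $p$. Delaying the input by $l$ samples replaces $u$ by $u^{(l)}=(u_ke^{-jl\vartheta_k})_k$. By stationarity, the processes $\sqrt\gamma\,u^{(l)}\mathbf V$, $l=0,\dots,M-1$, all have the same rate. Also, $\frac1M\sum_lu^{(l)*}u^{(l)}=p$. Lemma 2(c), (g) and (a) now give
$$\mathcal I(u\mathbf V)-\tfrac12\int\ln\tfrac1\gamma\le\mathcal I(\sqrt\gamma\,u\mathbf V)\le\mathcal I(\sqrt{\gamma p}\,\mathbf V).$$
Hence $\mathcal I(u\mathbf V)\le\Phi(p)$.

*Step 2: A matrix inequality.* The lower bound needs the following fact. Coordinates are numbered $0,\dots,M$, with unit vectors $e_k$.

**Lemma 6.** *Let $E\succeq0$ have trace at most one, and put $J=\mathrm{Id}-E$ and $w=\sum_{k\ge1}E_{kk}$. For any $\zeta_k\in\mathbb C$, the matrices $C_k=\zeta_k\mathrm{Id}-e_0e_k^{\mathsf T}$ satisfy*
$$\sum_{k=1}^M\operatorname{tr}(JC_kEC_k^*)\ge\tfrac78w^2.$$

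*Proof:* Write $E=\begin{pmatrix}1-b&\xi^*\\\xi&A\end{pmatrix}$, so that $\operatorname{tr}A=w\le b$. The sum equals
$$bw-2\operatorname{Re}\,\zeta^*(b\,\mathrm{Id}-A)\xi+|\zeta|^2\operatorname{tr}(EJ).$$
It therefore suffices to show that
$$|(b\,\mathrm{Id}-A)\xi|^2\le\big(bw-\tfrac78w^2\big)\operatorname{tr}(EJ).\tag{10}$$

Work in an eigenbasis of $A$, with eigenvalues $d_k\le w$. Since $E\succeq0$, we have $|\xi_k|^2=(1-b)d_kq_k$ with $q_k\ge0$ and $\sum_kq_k\le1$. Hence
$$\operatorname{tr}(EJ)=b(1-b)+\sum_kd_k(1-d_k)-2|\xi|^2\ge(1-b)\sum_kq_k(b+w-2d_k).$$
For $d=d_k$, put $x=b-d$ and $y=w-d$, so that $x\ge y\ge0$. Then $x^2\le(x-y/2)(x+y)$, and
$$bw-d(x-y/2)=by+d^2+dy/2\ge w^2-dy/2\ge\tfrac78w^2.$$
Thus $dx^2\le(bw-\frac78w^2)(x+y)$. Multiplying by $(1-b)q_k$ and summing gives (10). ∎

*Step 3: A potential.* Take the whitened signals to be lattice-valued, with a common bound $P$ and a common set $\mathbb K$. Fix $p$ and $\sigma_0\in(0,1)$. Put $\epsilon=\sigma_0^2/100$, and choose $\Lambda>0$ with $Pe^{-\Lambda}\le\epsilon$. Let
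$$c(a)=-a+\epsilon e^{a/\epsilon}+\eta(e^{-a}+a-1),$$
where $\eta>0$ is so small that $c'(-\Lambda)\ge-1$. Then $c''>0$, $c(a)\ge-a$, and the minimum is $c(0)=\epsilon$. Choose $\Lambda'$ with $c'(-\Lambda')\le-(M+1)$.

For a row filter $g\in L^2$ and $\sigma\in[\sigma_0,1]$, define
$$F(g,\sigma,a):=2\mathcal I\big(e^{a/2}(g\mathbf V,\sigma\sqrt p\,\mathbf V)\big)+\int c(a),\qquad\Psi(g,\sigma):=\min_aF(g,\sigma,a),$$
where $a$ is scalar with values in $[-\Lambda',0]$. By Lemma 2(a) and (c), truncating any bounded $a$ to this interval does not increase $F$. So Lemma 4 applies in full.

The $M$ components $\sigma\sqrt p\,\mathbf V$ form a side channel, which we shall trade for energy in $g$. With $i$ indexing the signals, let
$$\Pi(g,\sigma):=\min_i\big[\Psi^i(g,\sigma)-2\Phi^i(p)\big]-\frac{\|g\|^2}e-\frac43\sigma.$$
This function is continuous, and $\Pi(0,1)\ge-\frac43$.

Let $u$ be a unit row with $g=|g|u$. Taking $a=0$, and using Lemma 2(a)–(c) together with $\max(\ln x,0)\le x/e$, we obtain
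$$\Psi^i(g,\sigma)-\|g\|^2/e\le2\mathcal I(u\mathbf V^i)+\sigma^2P+\epsilon.\tag{11}$$
In particular, $\Pi$ is bounded above. Let $(g,\sigma)$ be the point given by the Borwein–Preiss principle with $\delta\le10^{-3}$. Step 5 shows that $\sigma=\sigma_0$. Then (11) gives, for every $i$,
$$\mathcal I(u\mathbf V^i)\ge\Phi^i(p)-\tfrac23-\tfrac12(\delta+\sigma_0^2P+\epsilon).$$
Since $\delta$ and $\sigma_0$ can be arbitrarily small, the theorem follows with Lemma 1.

*Step 4: Trading the side channel for a ripple.* Suppose $\sigma>\sigma_0$, and put
$$\sigma_\beta=\sigma e^{-\sigma\beta^2/2},\qquad g_{\beta,K}=g+\beta\sigma_\beta\big(\sqrt{p_k}\,z^{-kK}\big)_{k=1}^M.$$
We claim that, for each signal,
$$\liminf_{\beta\downarrow0}\liminf_{K\in\mathbb K}\frac{\Psi(g_{\beta,K},\sigma_\beta)-\Psi(g,\sigma)}{\beta^2}\ge-\frac27\sigma^2-\epsilon.\tag{12}$$

Take sequences that realize the left side, which we may assume is not $+\infty$. Along subsequences, write the minimizers for $(g_{\beta,K},\sigma_\beta)$ as $a_\beta+\alpha$ with $\alpha\rightharpoonup0$. With $\Omega$ from (1), set
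$$\mathbf U_\beta=e^{a_\beta/2}(g\mathbf V,\sigma_\beta\sqrt p\,\mathbf V),\qquad D=\sum_kz^{-kK}e_0e_k^{\mathsf T},\qquad B=\Omega(\mathrm{Id}+\beta D).$$
Then $B^{-1}=\Omega^{-1}(\mathrm{Id}-\beta D)$ and
$$\Psi(g_{\beta,K},\sigma_\beta)=2\mathcal I(B\mathbf U_\beta)+\int c(a_\beta+\alpha).$$

Let $m_\beta\le M$ be the minimum mean-squared error of the last $M$ components of $\mathbf U_\beta$, given $\mathbf U_\beta+\mathbf W$. Convexity of $c$ and Lemma 2(b) give, for some $\kappa>0$,
$$\begin{aligned}\Psi(g_{\beta,K},\sigma_\beta)\ge{}&F(g,\sigma,a_\beta)+2\big[\mathcal I(B\mathbf U_\beta)-\mathcal I(\mathbf U_\beta)\big]\\&+\kappa\|\alpha\|^2-(e^{\sigma\beta^2}-1)m_\beta-o_K(1).\end{aligned}\tag{13}$$
The bracket is asymptotically nonnegative by Lemma 3. It follows that $\limsup_K\|\alpha\|=O(\beta)$, and that $a_\beta$ is a minimizing sequence for $F(g,\sigma,\cdot)$.

We may thus assume that $a_\beta$ converges in norm to a minimizer $a$, so that $\mathbf U_\beta$ converges to a process $\mathbf U$. Lemma 4(b) gives $E^+=E$ and $\operatorname{tr}E=-c'(a)$. Put $w=\sum_{k\ge1}E_{kk}$. Approximating the optimal estimator by a bounded continuous function of finitely many samples shows that $\limsup m_\beta\le\int w$.

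By (2), $(B^{-1}-\mathrm{Id})/\beta$ differs by $O(\beta)$ in norm from $\beta^{-1}(\Omega^{-1}-1)\mathrm{Id}-D$. Along subsequences, Lemma 5 therefore applies with $C_k=\zeta_k\mathrm{Id}-e_0e_k^{\mathsf T}$ for some scalar filters $\zeta_k$. By (13), the left side of (12) is at least
$$\int\Big[\sum_k\operatorname{tr}\big((\mathrm{Id}-E)C_kEC_k^*\big)-\sigma w\Big].$$
Where $a\ge-\Lambda$, we have $\operatorname{tr}E\le1$, and Lemma 6 bounds the integrand below by $\frac78w^2-\sigma w\ge-\frac27\sigma^2$. Elsewhere $w\le Pe^{-\Lambda}\le\epsilon$, and the traces are nonnegative. This proves (12).

*Step 5: Conclusion.* Under this perturbation, and up to $o(\beta^2)$ after $K\to\infty$, the term $\|g\|^2$ grows by $\sigma^2\beta^2$ and $\sigma$ falls by $\sigma^2\beta^2/2$. The Borwein–Preiss penalty grows by at most $2\delta\sigma^2\beta^2$. By (12), the penalized potential grows by at least
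$$\beta^2\Big[\sigma^2\Big(\frac23-\frac27-\frac1e-2\delta\Big)-\epsilon\Big]-o(\beta^2).$$
Since $\frac23-\frac27-\frac1e>0.013$, this is positive for small $\beta$, contradicting maximality. Hence $\sigma=\sigma_0$. ∎

## Appendix C: Auxiliary Results

Write $\mathbf R=\mathbf U+\mathbf W$. For a stationary discrete $\mathbf Z$ with $\mathsf H(Z_0)<\infty$, the chain rule and martingale convergence give
$$\lim_n\tfrac1nI(Z_1^n;Y_1^n)=\mathsf H(Z_0|Z_{<0})-\mathsf H(Z_0|Z_{<0},\mathbf Y).\tag{14}$$
The same holds conditionally on a shift-invariant $\sigma$-field.

Say that $\sigma$-fields $\mathcal F_K$ *recover* $\mathcal F$ if every $\mathcal F$-measurable variable is a limit in probability of $\mathcal F_K$-measurable ones. It suffices to check this on generators. In that case, $\mathsf H(\mathcal A|\mathcal F_K)\to0$ for each finite field $\mathcal A\subset\mathcal F$. Since $\mathsf H(Z_0|\mathcal F_K)\le\mathsf H(Z_0|\mathcal A)+\mathsf H(\mathcal A|\mathcal F_K)$,
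$$\limsup_K\mathsf H(Z_0|\mathcal F_K)\le\mathsf H(Z_0|\mathcal F).\tag{15}$$

### C-1. Proof of Lemmas 1 and 2

Let $\mathbf Z$ quantize a stationary process that determines $\mathbf U$ and is independent of $\mathbf W$. The Gaussian capacity bound gives
$$0\le I(U_1^n;R_1^n)-I(Z_1^n;R_1^n)\le\tfrac12\sum_{t=1}^n\mathbb E\big|U_t-\mathbb E[U_t|Z_1^n]\big|^2.$$
After division by $n$, the right side tends to $\frac12\mathbb E|U_0-\mathbb E[U_0|\mathbf Z]|^2$, which vanishes as the quantizer is refined. Thus $\mathcal I(\mathbf U)$ is the supremum of (14) with $\mathbf Y=\mathbf R$. It equals (14) if $\mathbf Z$ itself determines $\mathbf U$.

The processes $h(\mathbf V+\mathbf W)$ and $u(\mathbf V+\mathbf W)$ generate the same $\sigma$-field. Adding independent noise on the band $\{h=0\}$ makes the noise white without changing (14). Hence $\bar I(H)=\mathcal I(u\mathbf V)$.

Trigonometric polynomials are dense in $L^2(S_N)$, and convergence there makes the outputs converge in mean square. The FIR statement now follows from (14) and (15), after a delay by a multiple of $M$. This proves Lemma 1.

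The noise $\mathbf W$ is the sum of the mutually orthogonal processes $\mathbb E[\mathbf W|\mathbf R]$ and $\mathbb E[\mathbf U|\mathbf R]-\mathbf U$. They therefore have PSDs, namely $\mathrm{Id}-E$ and $E$. The items of Lemma 2 follow in turn.

(a) If $G_1^*G_1\preceq G_2^*G_2$, then $G_1=CG_2$ for a pointwise contraction $C$. The first channel is simulated by applying $C$ to the output of the second and adding Gaussian noise with PSD $\mathrm{Id}-CC^*$.

(b) The second output $\mathbf R'=\mathbf U'+\mathbf W'$ adds $\lim\frac1nI(Z_1^n;R_1'^n|\mathbf R)$ to (14). This is at most the differential entropy rate of $\mathbf R'-\mathbb E[\mathbf U'|\mathbf R]$ minus that of $\mathbf W'$. Apply the Gaussian maximum-entropy bound.

(c) Apply (a) and (b) with $\mathbf U'=\sqrt{e^a-1}\,\mathbf U$, and use $E\preceq\mathrm{Id}$.

(d) Let $\delta^2=\mathbb E|U_0'-U_0|^2>0$. By (a), (b) and (c),
$$\mathcal I(\mathbf U')\le\mathcal I\big(\sqrt{1+\delta}\,\mathbf U,\sqrt{1+1/\delta}\,(\mathbf U'-\mathbf U)\big)\le\mathcal I(\mathbf U)+\tfrac r2\ln(1+\delta)+\tfrac12\delta(1+\delta).$$

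(e) This is submodularity of the differential entropy of the outputs.

(f) The derivative in $s$ of the information in a block is half its minimum mean-squared error [22]. For $s\le1$, that error is at least $n\int\operatorname{tr}E$.

(g) For a finite-dimensional Gaussian channel with an arbitrary input of finite variance, the information is concave in the vector of componentwise signal-to-noise ratios [23, Sec. IV]. Pass to the limit. ∎

### C-2. Proof of Lemmas 3 and 4

Let $\mathbf U=G\mathbf Z$, and fix $n$. The taps of $(B_K-\mathrm{Id})G$ at lags up to $n$ tend to zero in $\ell^2$. For a trigonometric polynomial $G$, this follows from causality and weak convergence. The general case follows from uniform boundedness.

The remaining taps contribute a function of $Z_{<0}$ to $((B_K-\mathrm{Id})\mathbf U)_n$. Subtracting this function from $(B_K\mathbf U+\mathbf W)_n$ leaves $R_n$ plus an error that vanishes in mean square. So the fields $\sigma(Z_{<0},B_K\mathbf U+\mathbf W)$ recover $\sigma(Z_{<0},\mathbf R)$, and (15) proves Lemma 3.

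For Lemma 4(a), use (1) with $\alpha=a_K-a$. Then $\mathcal I(e^{a_K/2}\mathbf U)=\mathcal I(\Omega e^{a/2}\mathbf U)$, and Lemma 3 applies. Strong convexity of the cost supplies the quadratic term.

For Lemma 4(b), replace $\mathbf U$ by $e^{a/2}\mathbf U$. Because $\sigma(Z_{<0},\mathbf R)=\sigma(Z_{<0},\mathcal T)$, the proof of Lemma 2(b) remains valid when we condition on $\mathcal T$ instead of $\mathbf R$. Raise $a_k$ by a small $t>0$ on a frequency set $A$. Minimality gives
$$0\le(e^t-1)\int_AE_{kk}^++t\int_A\frac{\partial c}{\partial a_k}+O(t^2).$$
Hence $E_{kk}^+\ge-\partial c/\partial a_k$ a.e.

Lowering all entries by $t$ and using Lemma 2(f) gives $\int\operatorname{tr}E\le-\sum_k\int\partial c/\partial a_k$. Since $E^+\preceq E$, equality holds throughout. In the scalar case, raise all entries together. ∎

### C-3. Proof of Lemma 5

Let $\mathbf R_\beta=\mathbf U_\beta+\mathbf W$, $\boldsymbol\rho=(B^{-1}-\mathrm{Id})\mathbf W$, and $\tilde{\mathbf R}=\mathbf R_\beta+\boldsymbol\rho$. The process $\tilde{\mathbf R}$ generates the same $\sigma$-field as $B\mathbf U_\beta+\mathbf W$. Put
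$$\mathcal F=\sigma(Z_{<0},\mathbf R),\qquad\mathcal F_\beta=\sigma(Z_{<0},\mathbf R_\beta),\qquad\tilde{\mathcal F}=\sigma(Z_{<0},\tilde{\mathbf R}).$$
By (14),
$$\mathcal I(B\mathbf U_\beta)-\mathcal I(\mathbf U_\beta)=\mathsf H(Z_0|\mathcal F_\beta)-\mathsf H(Z_0|\tilde{\mathcal F}).\tag{16}$$
We bound this by using the outputs near the times $kK$ to improve the prediction of $Z_0$.

*Step 1: Test variables.* Let $\psi_1,\dots,\psi_m$ be bounded, orthonormal and $\sigma(Z_0,\mathcal F)$-measurable, with $\mathbb E[\psi_i|\mathcal F]=0$. Define
$$\psi_i^\beta=\mathbb E[\psi_i|Z_0,\mathcal F_\beta]-\mathbb E[\psi_i|\mathcal F_\beta].$$
We show that $\psi_i^\beta\to\psi_i$ in mean square. The fields $\mathcal F_\beta$ recover $\mathcal F$, so the first term tends to $\psi_i$.

By Lemma 2(d), $\mathsf H(Z_0|\mathcal F_\beta)\to\mathsf H(Z_0|\mathcal F)$. Choose a finite $\mathcal A\subset\mathcal F$ with $I(Z_0;\mathcal F|\mathcal A)\le\epsilon$. Then $I(Z_0;\mathcal A|\mathcal F_\beta)\to0$ and $I(Z_0;\mathcal F_\beta|\mathcal A)\le\epsilon+o(1)$. By Pinsker's inequality, the conditional law $\mu_\beta$ of $Z_0$ given $\mathcal F_\beta$ converges in mean total variation to the one given $\mathcal F$. Approximate $\psi_i$, for each value of $Z_0$, by bounded $\mathcal F_\beta$-measurable variables. It follows that the second term tends to $\mathbb E[\psi_i|\mathcal F]=0$.

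Next, let $f_{ik}$ be bounded smooth functions of finitely many samples, with bounded first and second derivatives and with $\mathbb Ef_{ik}(\mathbf R)=0$. Put
$$Q_i=\sum_kf_{ik}(T^{kK}\tilde{\mathbf R}),\qquad\Xi=\sum_i\psi_i^\beta Q_i.$$

*Step 2: A tilted predictor.* Write $\psi_i^\beta=\psi_i^\beta(Z_0)$, where the $\psi_i^\beta(s)$ are bounded and $\mathcal F_\beta$-measurable. Let hats denote conditional expectation given $\tilde{\mathcal F}$. By Appendix C-2, the fields $\tilde{\mathcal F}$ recover $\mathcal F_\beta$ as $K\to\infty$. Thus $\hat\mu_\beta(s)\to\mu_\beta(s)$ and $\hat\psi_i^\beta(s)\to\psi_i^\beta(s)$ in probability.

Let $\mu_0$ be the law of $Z_0$, and let $0<\eta<1$. For small $\beta$, consider the $\tilde{\mathcal F}$-measurable distribution proportional to
$$\big[(1-\eta)\hat\mu_\beta(s)+\eta\mu_0(s)\big]\Big[1+\beta\sum_i\hat\psi_i^\beta(s)Q_i\Big].$$
Its expected logarithmic loss is at least $\mathsf H(Z_0|\tilde{\mathcal F})$. Its normalizing constant is $1+O(\eta)+o_K(1)$ in probability, since $\sum_s\mu_\beta(s)\psi_i^\beta(s)=0$.

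Let $K\to\infty$, using dominated convergence and $\mathsf H(Z_0)<\infty$, and then let $\eta\to0$. The lower limit of (16) is then at least
$$\liminf_K\mathbb E\ln(1+\beta\Xi)=\liminf_K\Big(\beta\,\mathbb E\Xi-\tfrac12\beta^2\,\mathbb E\Xi^2\Big)+O(\beta^3).\tag{17}$$

*Step 3: The two moments.* We have $\limsup_K\mathbb E|\rho_n|^2=O(\beta^2)$. By (3) and orthonormality, the double limit of $\mathbb E\Xi^2$ is $\sum_{i,k}\mathbb Ef_{ik}(\mathbf R)^2$.

For the mean, drop the indices of $\psi_i$ and $f_{ik}$ and expand:
$$f(T^{kK}\tilde{\mathbf R})=f(T^{kK}\mathbf R_\beta)+\sum_n\big\langle\partial_nf(T^{kK}\mathbf R_\beta),\rho_{kK+n}\big\rangle+O_{L^1}(\beta^2).$$
The first term is $\mathcal F_\beta$-measurable and hence uncorrelated with $\psi^\beta$. For the second, we claim that every bounded function $\phi$ of $(\mathbf Z,\mathbf W)$ satisfies
$$\mathbb E\big[\psi^\beta(\phi\circ T^{kK})\rho_{kK+n}\big]-\mathbb E\phi\;\mathbb E\big[\psi^\beta\rho_{kK+n}\big]\to0\quad\text{as }K\to\infty.\tag{18}$$

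By approximation in $L^4$, we may assume that $\psi^\beta$ and $\phi$ depend on a fixed finite window. Expand $\rho_{kK+n}$ in the samples of $\mathbf W$. Samples outside the windows around $0$ and $kK$ contribute nothing, by independence. Those around $kK$ have coefficients tending to zero, since $B^{-1}\rightharpoonup\mathrm{Id}$. Those around $0$ give finitely many terms with bounded coefficients, and each factorizes in the limit by (3). This proves (18).

Let $\nu_i$ be the Fourier transform of the sequence $\mathbb E[\psi_iW_n]$. The shifts of $\psi_i$ are orthonormal martingale differences. The projection of $\mathbf W$ onto them has PSD $\nu_i\nu_i^*$, so $\nu_i$ is bounded. The sequence $r_n^{ik}=\mathbb E[\psi_i(C_k\mathbf W)_n]$ has transform $C_k\nu_i$ and is therefore square-summable. Put $L_{ik}=\sum_n\langle r_n^{ik},W_n\rangle$.

By (18), the definition of $C_k$, and Gaussian integration by parts, the double limit of $\mathbb E\Xi/\beta$ is
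$$\sum_{i,k}\sum_n\big\langle\mathbb E\,\partial_nf_{ik}(\mathbf R),r_n^{ik}\big\rangle=\sum_{i,k}\mathbb E\big[f_{ik}(\mathbf R)L_{ik}\big].$$

*Step 4: Optimization.* By (17), the left side of the inequality in Lemma 5 is at least
$$\sum_{i,k}\mathbb E\big[2f_{ik}(\mathbf R)L_{ik}-f_{ik}(\mathbf R)^2\big].$$
Let $f_{ik}(\mathbf R)$ tend to $\mathbb E[L_{ik}|\mathbf R]$ in mean square. Since $\mathbb E[\mathbf W|\mathbf R]$ has PSD $\mathrm{Id}-E$, the bound becomes
$$\sum_k\int\operatorname{tr}\Big((\mathrm{Id}-E)\,C_k\Big(\sum_{i\le m}\nu_i\nu_i^*\Big)C_k^*\Big).$$

Finally, let the $\psi_i$ exhaust an orthonormal basis of $L^2(Z_0,\mathcal F)\ominus L^2(\mathcal F)$ consisting of bounded variables. By martingale convergence, their shifts form an orthonormal basis of $L^2(\mathbf Z,\mathbf R)\ominus L^2(\mathcal T)$. Thus $\sum_i\nu_i\nu_i^*$ is the PSD of $\mathbf W-\mathbb E[\mathbf W|\mathcal T]$, which is $E^+$. Monotone convergence completes the proof. ∎
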